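# Contextual Recall with Shared Attribute Values: How Many Heads It Takes to Read the Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual recall, a transformer infers an attribute type from subject–attribute examples and retrieves the matching fact about a new subject from its weights. Vasudeva et al. (2026) show that one attention layer can do this with the two heads it uses for factual recall. In their data each type has its own values, so a demonstrated value reveals the type. We ask what the task costs when the $L$ types draw on a common pool of at least $L$ values. Factual recall stays cheap: eleven heads give 99% accuracy. Contextual recall does not. With sufficiently many subjects, the best accuracy of an $H$-head layer is $H/L$ up to logarithmic factors. For a pool of size at least a large multiple of $L$, any fixed accuracy takes $\Theta(L)$ heads. These bounds allow unlimited width and precision and hold for every number of demonstrations. Even if each value belongs to only two types, perfect contextual recall can require $\Omega(\sqrt{L/\log L})$ heads. For large pools, two layers with four heads in total solve the task.

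## 1 Introduction

Language models can use in-context examples to select among the facts they have stored. Vasudeva et al. (2026) call this ability *contextual recall* and explain it in a one-layer attention-only model. A subject head restricts the output to the attributes of the query subject, and a relation head restricts it to one attribute type. Finetuning teaches the relation head to read the type from the attribute tokens in the prompt.

This mechanism never uses the subjects of the demonstrations. Now consider the prompt `[Mozart, Vienna. Chopin, Paris. Freud, ]`. Its completion is `London`, because the examples give places of death. The tokens `Vienna` and `Paris` could equally be birthplaces, and only their pairing with the subjects identifies the type. This leads to our question:

> *When attribute types share their values, can the heads that suffice for factual recall still be finetuned to perform contextual recall? If not, how much accuracy does each further head provide?*

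Huang et al. (2026) solve a shared-value version of the task with a large MLP and an intermediate decoding step, which leaves open what attention alone can do. Existing precision-independent lower bounds for one layer (Kozachinskiy et al., 2025; Hsu, 2026; Rajaraman et al., 2026) concern exact computation of Boolean functions. Our question requires a bound for models with many possible outputs that are right on only a small fraction of prompts. Appendix A discusses related work further.

**Contributions.** Section 2 describes the shared-value data and the model.

In Section 3.1, we show that a constant number of heads still suffices for factual recall, and also for contextual recall if a second layer is allowed.

In Section 3.2, we determine the optimal one-layer accuracy for contextual recall, up to logarithmic factors, for every number of heads. At any fixed accuracy we determine the number of heads up to a constant factor. The main tool is a list-decoding argument.

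In Section 3.3, we show that a polynomial separation already appears when values are shared only within pairs of types.

## 2 Data Generation Process and Model

There are $M$ subjects $s_1,\dots,s_M$, $L\ge2$ attribute types, and one pool of values $[U]$. The type-$\ell$ attribute of $s_j$ is $a_j^\ell\in[U]$. The entries of this $M\times L$ table are independent and uniform. Apart from the common pool, we follow Section 4 of Vasudeva et al. (2026).

**PT Sequences (Factual Recall).** A pretraining sequence consists of blocks about one uniformly chosen subject $s_j$. The last block has fixed length. It contains $s_j$, grammar tokens, a uniformly chosen relation token $r_\ell$, and a final $[\mathrm{sep}]$. The target is $a_j^\ell$.

**ICL Sequences (Contextual Recall).** For $N\ge1$, draw $\ell$ and $j_1,\dots,j_{N+1}$ independently and uniformly. The prompt is
$$X=[s_{j_1},[\mathrm{sep}],a_{j_1}^\ell,\ \dots,\ s_{j_N},[\mathrm{sep}],a_{j_N}^\ell,\ s_{j_{N+1}},[\mathrm{sep}]],$$
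and the target is $a_{j_{N+1}}^\ell$.

**Model.** We use one softmax attention layer with positional encodings in the keys. Since the last token is always $[\mathrm{sep}]$, the logit of token $u$ is
$$f_u(X)=\sum_{h=1}^H\frac{\sum_i c_h(i)\,w_h(X_i)\,v_{h,u}(X_i)}{\sum_i c_h(i)\,w_h(X_i)}.\tag{1}$$
With one-hot embeddings, the position weights $c_h>0$, token weights $w_h>0$ and outputs $v_{h,u}\in\mathbb R$ are arbitrary. Every other embedding gives a special case.

A prediction is correct if the target has the strictly largest logit. Our constructions set some weights to zero. There are finitely many prompts, so small positive weights work equally well.

Let $\operatorname{Acc}(H)$ be the expectation, over the table, of the best ICL accuracy of an $H$-head model. The model is chosen after the table is drawn. An upper bound on $\operatorname{Acc}(H)$ therefore covers every pretraining and finetuning procedure, including finetuning on all subjects.

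## 3 Results

Formal statements and complete proofs are in Appendix B.

### 3.1 What a Constant Number of Heads Can Do

**Proposition 1 (Informal).** *If $U\ge L$, one layer with eleven heads has factual recall accuracy above 99%. If $U\gg L$, three heads give accuracy close to one, and adding a one-head layer below them gives contextual recall accuracy close to one.*

*Proof Sketch.* Encode the type as a number $\omega$, and let head $h$ put attention $1/(1+h\omega)$ on the query subject. A few such functions combine into a logit that peaks exactly at the types where the subject has a given value. In PT sequences, the relation token supplies $\omega$. In ICL sequences, an earlier layer looks up $\omega$ from one demonstration.

> **Finding 1:** Sharing values does not make it hard to store facts or to retrieve them from an explicit cue.

### 3.2 The Accuracy of One Layer on ICL Sequences

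**Theorem 1 (Informal).** *Let $U\ge L\ge H$, let $N$ be arbitrary, and let $M$ be sufficiently large. Then, for absolute constants $c,C>0$,*
$$c\,\frac HL\ \le\ \operatorname{Acc}(H)\ \le\ C\,\frac{H\log^4L}{L}.$$
*For each fixed $\alpha\in(0,1)$, accuracy $\alpha$ takes $\Theta(L)$ heads once $U\ge C_\alpha L$ and $M\ge N^2(LU)^{C_\alpha}$.*

*Proof Sketch.* For the lower bound on accuracy, two heads can test whether a demonstration agrees with one given type.

For the upper bound, fix the demonstration subjects. They determine $L$ strings of values, one per type, and the matching of strings to types is a uniformly random permutation. By (1), any $k$ logits depend on these subjects through only $(k+1)H$ real numbers, whatever $N$ is. Counting sign patterns limits how much of the permutation those numbers can reveal.

The difficulty is to learn anything from a model that is usually wrong. Suppose it answers a fraction $\delta$ of the queries correctly on some string. We show that comparisons among $\tilde O(1/\delta)$ random logits then narrow the type of that string to a short list. Hence about $H/\delta$ strings at most can have success rate $\delta$, up to logarithms. Integrating over $\delta$ gives the bound.

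> **Finding 2:** With shared values, each head serves about one attribute type. The eleven heads that achieve 99% factual recall cannot be finetuned beyond $\tilde O(1/L)$ contextual recall.

The number of subjects must grow with $N$. For a fixed table and $N\to\infty$, value frequencies alone reveal the type, and a constant number of heads suffices again (Proposition 2(c)).

### 3.3 Effect of Minimal Sharing

Values are often shared by just a few types, such as place of birth and place of death. The *paired table* models the smallest such overlap. It has $L=2G$ types $(g,\sigma)$, with $g\in[G]$ and $\sigma\in\{\pm1\}$, and values $u_g^{\pm}$. Its subjects are the vectors $x\in\{\pm1\}^G$, and the type-$(g,\sigma)$ attribute of $x$ is $u_g^{\sigma x_g}$. A demonstrated value now determines the type up to one bit.

**Theorem 2.** *On the paired table, three heads give perfect factual recall. For every $N$, perfect contextual recall in one layer requires $\Omega(\sqrt{L/\log L})$ heads, and $2L+1$ heads suffice.*

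*Proof Sketch.* We eliminate the output weights of the demonstration subject $x$ by linear programming duality. This shows that its $H$ token weights alone determine half the bits of $x$, through a limited number of polynomial sign tests.

> **Finding 3:** One pair of types takes constantly many heads, but those heads cannot be reused for all pairs.

## 4 Discussion and Conclusion

With disjoint value sets, factual and contextual recall need the same two heads. With shared values, the head counts for high accuracy are constant and linear in $L$, respectively, and a second layer removes the gap. A pretrained model may therefore know nearly all the facts and still lack the capacity to be finetuned for contextual recall.

Our results concern expressivity. We do not show that training finds the constructions, which use finely tuned weights. When the accuracy tends to zero, our upper bound needs superpolynomially many subjects and leaves a logarithmic gap. The proofs also use the final separator and do not cover prompts that end with the query subject. Finally, the correct exponent in Theorem 2 remains open.

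## A Related Work

**Factual and Contextual Recall.** Chughtai et al. (2024) identify subject and relation heads in language models, and Nichani et al. (2024) construct such heads. Vasudeva et al. (2026) extend the mechanism to contextual recall with disjoint value sets. Its reliance on values alone resembles the observation of Min et al. (2022) that the label set can matter more than the input–label pairing.

Huang et al. (2026) point out the disjointness assumption and allow shared answers. They analyze finetuning with a quadratic MLP of width of order $MU$, where the model decodes the relation before the answer. They also bound the accuracy of their partially finetuned model without that intermediate step. Our bounds range over all weights.

**Lower Bounds for One Layer.** Communication arguments (Peng et al., 2024; Sanford et al., 2024) bound the product of head count, width and precision. Kozachinskiy et al. (2025) remove the precision assumption by splitting the softmax sums between two parts of the input and bounding a VC dimension. Their stated bound depends on the width, which here exceeds the number of subjects.

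Width-independent bounds are known for endpoint selection (Tesfaye et al., 2026), parity (Hsu, 2026; Hsu and Xu, 2026; Rajaraman et al., 2026), and generic Boolean functions. Rajaraman et al. (2026) obtain the last of these from Warren's theorem.

Lemma B.2 combines the splitting and counting ideas of these works. The two list decoders in Appendix B.2 are what extend them to tight average-case bounds with many outputs. Our interpolation by partial fractions is like that of Rajaraman et al. (2026), and the squared product in Proposition 2 is the classical proof that cyclic polytopes are neighborly (Gale, 1963).

## B Analysis for the Attention-Only Model

Logarithms are natural. We use two published results.

- **Warren's bound** (Warren, 1968, in the form given by Goldberg and Jerrum, 1995). If $m\ge P$, then $m$ real polynomials of degree at most $d$ in $P$ variables take at most $(8edm/P)^P$ sign vectors in $\{-,0,+\}^m$.
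- **Han's inequality** (Han, 1978). Among $b$ discrete random variables, the average joint entropy of $a\le b$ of them is at least $a/b$ times the joint entropy of all $b$. The same holds conditionally on another variable.

### B.1 Constructions with Few Heads

**Proposition 2.** *Let $\kappa\ge1$, $H=2\kappa+1$ and $e_\kappa=(L/U)^\kappa/\kappa!$.*

*(a) One layer with $H$ heads achieves expected PT accuracy at least $1-e_\kappa$.*

*(b) Two attention layers with a residual connection, having $1$ and $H$ heads, achieve expected ICL accuracy at least $1-e_\kappa-L/U$.*

*(c) For fixed $M,L,U$, we have $\liminf_{N\to\infty}\operatorname{Acc}(H)\ge1-e_\kappa-p_0$, where $p_0$ is the probability that two columns of the table have the same histogram.*

*Proof.* Suppose head $h\in\{0,\dots,2\kappa\}$ gives weight $1$ to the query subject, and total weight $h\omega$ to other tokens whose outputs are zero. Suppose also that $\omega=\omega_\ell$ on prompts of type $\ell$, for distinct positive numbers $\omega_1,\dots,\omega_L$.

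Put $Q(\omega)=\prod_{h=1}^{2\kappa}(1+h\omega)$. By partial fractions, the logit of $u$ can be any polynomial of degree at most $2\kappa$ divided by $Q$, chosen separately for each subject. Let $B$ be the set of types at which the subject has value $u$. If $1\le|B|\le\kappa$, take the logit
$$1-\Gamma\,\frac{\prod_{\ell\in B}(\omega-\omega_\ell)^2}{Q(\omega)}.$$
For large $\Gamma$, this equals $1$ at $\omega_\ell$ for $\ell\in B$ and is negative at the other $\omega_\ell$. Set all remaining logits to zero. The prediction is correct unless the target occurs more than $\kappa$ times in its row. That has probability at most $\binom{L-1}{\kappa}U^{-\kappa}\le e_\kappa$. It remains to supply $\omega$.

(a) Give position weight $1$ to the last block and $0$ elsewhere. Give token weight $1$ to subjects, $h\ell$ to $r_\ell$, and $0$ to other tokens. Then $\omega_\ell=\ell$.

(b) The first layer attends only to the current position and the position two steps back. It writes the attention placed on subject tokens into a new coordinate. For a value $a$ in the row of $s$, choose the score of key $s$ and query $a$ so that this attention is $\ell(s,a)/(L+1)$, where $\ell(s,a)$ is the first type at which $s$ has value $a$. All other token scores are zero, so the coordinate equals $1/2$ at the query subject.

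The second layer adds this coordinate to its scores and has all token weights equal to $1$. Its position weights are $e^{-1/2}$ at the query subject, $h$ at the last demonstrated value, and $0$ elsewhere. Then $\omega=e^{\ell/(L+1)}$ unless that value is repeated in its row, which has probability at most $L/U$.

(c) If the histograms are distinct, a generic positive function $w$ on $[U]$ has distinct column means $\omega_\ell$. Give token weight $1$ to subjects and $h\,w(a)$ to each value $a$. Give position weight $1$ to the query subject, $1/N$ to each demonstrated value, and $0$ elsewhere. Then $\omega\to\omega_\ell$ in probability, and the logits are continuous in $\omega$. ∎

### B.2 Optimal Accuracy on ICL Sequences

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all $N,H\ge1$.*

*(a) $\operatorname{Acc}(1)\ge1/L$. If $U\ge4$ and $1\le K\le L$, then*
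$$\operatorname{Acc}(2K+1)\ge\frac KL\Big(1-\frac3U\Big)^K\Big(1-\frac1M\Big).$$

*(b) If $1/L\le\varepsilon\le1$, $U\ge C/\varepsilon$ and $M\ge N^2(LU)^{(C/\varepsilon)\log(2/\varepsilon)}$, then*
$$\operatorname{Acc}(H)\le\varepsilon+\frac{CH}{L}\min\Big\{\frac1\varepsilon,\ \log L\cdot\log^3\frac2\varepsilon\Big\}.$$

To obtain the first claim of Theorem 1, take $K=\lfloor(H-1)/2\rfloor$ and $\varepsilon=C/L$. For bounded $L$, and for the lower bound when $H\le2$, use $1/L\le\operatorname{Acc}(H)\le1$. For the second claim, take $K=L$ and $\varepsilon=\alpha/2$. The latter gives $H\ge\alpha^2L/(4C)$.

**Proof of (a).** One head can attend to the query subject and output its type-1 attribute, which gives accuracy $1/L$.

For the second bound, treat values as integers. Let $x$ and $y$ be the rows of the last demonstration subject and the query subject, and let $a$ be the last demonstrated value. For each $\ell\le K$ and $\sigma=\pm1$, use a head with
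$$w(s_j)=2U+\sigma a_j^\ell,\qquad w(a)=2U-\sigma a,\qquad v_u(s_j)=-\frac{\mathbf 1[a_j^\ell=u]}{\tau\,w(s_j)}.$$
Other tokens have zero output. The position weight is $1$ at the last demonstration's subject and value, $\tau$ at the query subject, and $0$ elsewhere. With $d_\ell=x_\ell-a$, this head contributes
$$-\frac{\tau^{-1}\mathbf 1[x_\ell=u]+\mathbf 1[y_\ell=u]}{4U+\sigma d_\ell+\tau(2U+\sigma y_\ell)}$$
to logit $u$.

The $x$-terms are nonpositive and vanish unless $u\in\{x_1,\dots,x_K\}$. As $\tau\to0$, the two $y$-terms for type $\ell$ sum to $-\mathbf 1[y_\ell=u]\,\psi(d_\ell)$, where $\psi(d)=8U/(16U^2-d^2)$.

A last head attends to the query subject and outputs $\theta\sum_{\ell\le K}\mathbf 1[y_\ell=u]$, with $\psi(0)<\theta<\psi(1)$. For small $\tau$, and apart from the $x$-terms, type $\ell$ now adds a positive amount to logit $y_\ell$ if $d_\ell=0$ and a negative amount otherwise.

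Let $\ell_\star$ be the true type. The prediction is correct if $\ell_\star\le K$, $x_{\ell_\star}\ne y_{\ell_\star}$, and every other $\ell\le K$ has $x_\ell\notin\{x_{\ell_\star},y_{\ell_\star}\}$ and $y_\ell\ne y_{\ell_\star}$. When the two subjects are distinct, this has probability
$$\frac KL\Big(1-\frac1U\Big)^K\Big(1-\frac2U\Big)^{K-1}\ge\frac KL\Big(1-\frac3U\Big)^K.\qquad∎$$

**Proof of (b).** We may assume $H\le L$. Put $\eta=\varepsilon/8$, and for $\delta\in[\eta,1]$ put
$$k=\lceil320/\delta\rceil,\qquad t=\lceil18k\log(2/\delta)\rceil.$$
Let $t_0$ be the value of $t$ at $\delta=\eta$, and let $n=N(LU)^{2t_0+1}$. For large $C$, the hypotheses give $U\ge40k$ and $M\ge n(N+1)$.

**Step 1: Reduction to hidden permutations.** Fix $n$ ordered *blocks* of $N$ subjects each, and $n$ *query* subjects, all distinct. The *restricted accuracy* of a model is its accuracy when the demonstration subjects form a uniform block, the query is uniform among the $n$ queries, and the type is uniform.

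An ICL prompt repeats a subject with probability at most $1/(LU)$. Accuracy on prompts without repetitions is the average of the restricted accuracy over all placements of the blocks and queries. The rows of the table are exchangeable, so $\operatorname{Acc}(H)$ is at most $1/(LU)$ plus the expected maximum restricted accuracy for our fixed placement.

Let $\mu$ be the empirical distribution of the query rows $y\in[U]^L$. A function on $[U]^L$ has *degree at most $t_0$* if it is a sum of functions of at most $t_0$ coordinates each. By Lemma B.1, except with probability $1/(LU)$,
$$\mathbb E_\mu g^2\le2\,\mathbb E_{\rm unif}\,g^2\quad\text{for all $g$ of degree at most }t_0.\tag{2}$$
Condition on query rows satisfying (2). In particular, $\mu(y_T=S)\le2U^{-|T|}$ for every tuple $T$ of at most $t_0$ distinct types and every tuple $S$ of values.

Generate the rows of block $b$ as follows. Draw independent uniform strings $z_{b,1},\dots,z_{b,L}\in[U]^N$ and an independent uniform permutation $\pi_b$ of $[L]$. Let $z_{b,i}$ be the block's column of type $\pi_b(i)$. Condition on the strings, so that only the permutations remain random.

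The prompt $X(b,i,q)$ with block $b$, demonstrated values $z_{b,i}$ and query $q$ is now a fixed token sequence. Its target is the type-$\pi_b(i)$ attribute of $q$.

For a model $f$, call $(b,i)$ *$\delta$-good* if $f$ is correct on $X(b,i,q)$ for at least a fraction $\delta$ of the queries. Let $p(\delta)$ be the expected fraction of $\delta$-good pairs for a maximizing model, which may depend on $\pi$. Its expected restricted accuracy is $\int_0^1p(\delta)\,d\delta$. Since $2/(LU)\le\eta$,
$$\operatorname{Acc}(H)\le2\eta+\sup\int_\eta^1p(\delta)\,d\delta,\tag{3}$$
where the supremum is over the data on which we conditioned.

A *decoder* is a randomized procedure that knows this data and may compare logits of $f$ on the prompts $X(b,i,q)$. It does not see $\pi$. It outputs lists $D_{b,i}\subseteq[L]$ of size at most $\lambda$. It is *sound* if, for every $f$ and $\pi$, each $\delta$-good pair has $\pi_b(i)\in D_{b,i}$ with probability at least $1/2$.

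Suppose that, for each fixed random seed, a sound decoder has at most $\Phi$ possible outputs as $f$ ranges over all $H$-head models. Applying Lemma B.3 for each seed gives
$$p(\delta)\le\frac{2}{sL}\Big(\frac{\log\Phi}{n}+\lambda e^s\Big)\qquad\text{for all }s>0.\tag{4}$$

**Step 2: Trials.** Both of our decoders use the following test on a pair $(b,i)$. Given $S\in[U]^k$ and a tuple $T$ of $k$ distinct types, a *trial* draws a uniform query $q$ among those whose row has $y_T=S$. It votes for $T_j$ if $f_{S_j}>f_{S_{j'}}$ on $X(b,i,q)$ for all $j'\ne j$. If there is no such query or no such $j$, it does not vote. Write $V_S(T,j)$ for the probability of a vote for $T_j$.

To prove soundness, fix a $\delta$-good pair and put $\ell=\pi_b(i)$. Let $\nu$ be the distribution of the row of a uniform correctly answered query. Then $\nu\le\mu/\delta$. The density $\phi(u)=U\nu(y_\ell=u)$ has mean $1$ and is at most $2/\delta$, so its variance is at most $2/\delta$.

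Call position $j$ *isolated* if $S_j$ occurs only once in $S$. If $j$ is isolated and $T_j=\ell$, every correctly answered query with $y_T=S$ produces a vote for $\ell$. Such queries form at least a fraction $\delta\,\nu(y_T=S)$ of all queries, while $\mu(y_T=S)\le2U^{-k}$. Hence
$$V_S(T,j)\ge\frac\delta2\,U^k\,\nu(y_T=S)\qquad\text{if $j$ is isolated and }T_j=\ell.\tag{5}$$

**Step 3: A halving decoder.** Put
$$\lambda=\max\{t,\eta L\},\qquad J=\lceil\log_2(1/\eta)\rceil,\qquad r=\lceil8\log(4J)\rceil.$$
Assume $t\le L$, since otherwise (7) below is trivial.

Start with every list equal to $[L]$, and run $J$ rounds. Each round draws $r$ fresh uniform tuples $S^1,\dots,S^r\in[U]^k$, shared by all pairs $(b,i)$. For each pair whose current list $D$ has size greater than $\lambda$, it runs $rL$ independent trials. Each trial takes $S$ uniformly from the $r$ tuples and $T$ uniformly from the $k$-tuples of distinct elements of $D$. The types with at least $2rL/|D|$ votes are kept.

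At most half the list survives such a round, so all final lists have size at most $\lambda$.

*Soundness.* Suppose $\ell\in D$ and $|D|>\lambda$. Draw $I$ uniformly from $[k]$, draw $T$ uniformly from $D$ subject to $T_I=\ell$, and independently draw $y\sim\nu$. Set $S^*=y_T$ and
$$\Lambda(S)=U^k\Pr(S^*=S,\ I\text{ is isolated}).$$
By (5), a trial that uses $S$ votes for $\ell$ with probability at least $\delta k\Lambda(S)/(2|D|)\ge160\Lambda(S)/|D|$. We claim that, for uniform $S$,
$$\mathbb E\min\{\Lambda(S),1\}\ge\tfrac12.\tag{6}$$
Let $S^\circ$ be obtained from $S^*$ by replacing every entry except the $I$-th with a fresh uniform value. We make three estimates.

First, for any $B\subseteq D\setminus\{\ell\}$ of size $t-1$, each value of $(y_\ell,y_B)$ has $\nu$-probability at most $2U^{-t}/\delta$. Writing $\operatorname{Ent}$ for Shannon entropy, this gives
$$\operatorname{Ent}(y_B\mid y_\ell)\ge(t-1)\log U-\log(2/\delta).$$
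The set $T'=T\setminus\{\ell\}$ is distributed as a uniform $(k-1)$-subset of a uniform such $B$. By Han's inequality,
$$\mathbb E_{T'}\big[(k-1)\log U-\operatorname{Ent}(y_{T'}\mid y_\ell)\big]\le\frac{k-1}{t-1}\log\frac2\delta\le\frac1{18}.$$
The bracket is the relative entropy of $S^*$ with respect to $S^\circ$, given $I$ and $T$. By Pinsker's inequality, $(I,S^*)$ and $(I,S^\circ)$ are within total variation distance $1/6$.

Second, $I$ fails to be isolated in $S^\circ$ with probability at most $k/U<1/6$.

Third, $S^\circ$ has density $k^{-1}\sum_j\phi(S_j)$ with respect to the uniform distribution. This density has variance at most $2/(\delta k)\le1/160$, so $S^\circ$ is within total variation distance $1/6$ of uniform.

We can therefore couple $(I,S^*)$ with a uniform $S$ so that, with probability at least $1/2$, we have $S^*=S$ and $I$ is isolated. This proves (6).

By Hoeffding's inequality, the average of $\Lambda(S^1),\dots,\Lambda(S^r)$ is at least $1/4$, except with probability $e^{-r/8}$. In that case $\ell$ expects at least $40rL/|D|\ge40r$ votes. By the Chernoff bound, it is then discarded with probability at most $e^{-5r}$. Over all rounds, the failure probability is at most $2Je^{-r/8}\le1/2$.

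*Counting.* Fix the seed. Given the lists at the start of a round, its at most $nrL^2$ prompts are fixed, and it compares at most $rk$ logits. By Lemma B.2, the round has at most $(4r^2kL^2)^{6nHrk}$ outcomes. Multiplying over rounds gives $\log\Phi=O(nHJrk\log L)$.

We have $Jr=O(\log^2(2/\varepsilon))$ and $t=O(\delta^{-1}\log(2/\varepsilon))$. So (4) with $s=1$ gives
$$p(\delta)\le2e\eta+O\Big(\frac{H\log L\,\log^2(2/\varepsilon)}{\delta L}\Big).\tag{7}$$

**Step 4: A one-round decoder.** This decoder removes the factor $\log L$ when $\delta$ is large. Put $\lambda=4k^3$, and assume $\lambda\le L$, since otherwise (9) below is trivial.

Draw one uniform $S\in[U]^k$. For every pair $(b,i)$ and every tuple $T$, run $L^4$ trials, and let $\hat V(T,j)$ be the fraction that vote for $T_j$. For a set $D$ of $\lambda$ types and $\ell'\in D$, define
$$\operatorname{share}(\ell',D)=\mathbb E_T\sum_j\mathbf 1[T_j=\ell']\,\hat V(T,j),$$
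where $T$ is a uniform tuple of distinct elements of $D$. Output the types $\ell'$ whose share exceeds $1/\lambda$ in *every* such $D$ containing $\ell'$.

The shares within a set sum to at most $1$. So the output cannot contain $\lambda$ types.

*Soundness.* Let $F=U^L\nu$ be the density of $\nu$, and let $F=\sum_BF_B$ be its orthogonal decomposition under the uniform measure (Efron and Stein, 1981). Here $F_B$ depends only on $y_B$, and
$$U^k\nu(y_T=S)=\sum_{B\subseteq T}F_B\big|_{y_T=S},\qquad F_\varnothing+F_{\{\ell\}}=\phi(y_\ell).$$
For $g=\sum_{|B|\le k}F_B$, orthogonality and (2) give
$$\|g\|_2^2=\mathbb E_\nu g\le(\mathbb E_\nu g^2)^{1/2}\le(2/\delta)^{1/2}\|g\|_2.$$
Thus $\sum_{|B|\le k}\|F_B\|_2^2\le2/\delta$.

For $|B|\le k$, let $m_B(S)$ be the root mean square of $F_B$ over all ways to fill the coordinates in $B$ from distinct positions of $S$. Then $\mathbb E\,m_B(S)^2=\|F_B\|_2^2$. Each of the following events fails with probability at most $1/10$:

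1. $k^{-1}\sum_j\phi(S_j)\ge3/4$, by Chebyshev's inequality.
2. $k^{-1}\sum_{j\text{ not isolated}}\phi(S_j)\le1/4$, by Markov's inequality, since the mean is at most $k/U\le1/40$.
3. $\sum_{|B|\le k}m_B(S)^2\le20/\delta$, by Markov's inequality.
4. $\hat V(T,j)\ge V_S(T,j)-1/k$ for all $T$ and $j$, by Hoeffding's inequality and a union bound over at most $kL^k$ choices.

Assume all four hold, and take any $D\ni\ell$ of size $\lambda$. Let $T$ be a uniform tuple from $D$ that contains $\ell$, and let $I$ be the position of $\ell$. Since $\Pr(B\subseteq T)\le(k/\lambda)^{|B\setminus\{\ell\}|}$,
$$\sum_{B\not\subseteq\{\ell\}}\Pr(B\subseteq T)^2\le\mathbb E\sum_{\substack{B\subseteq T\\B\not\subseteq\{\ell\}}}\Big(\frac k\lambda\Big)^{|B\setminus\{\ell\}|}=2\Big[\Big(1+\frac k\lambda\Big)^{k-1}-1\Big]\le\frac1k.\tag{8}$$
Given the set of entries of $T$, their order is uniform. So (5), followed by Cauchy–Schwarz and (8), gives
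$$\begin{aligned}
\mathbb E\,V_S(T,I)&\ge\frac\delta2\Big[\frac1k\sum_{j\text{ isolated}}\phi(S_j)-\sum_{B\not\subseteq\{\ell\}}\Pr(B\subseteq T)\,m_B(S)\Big]\\
&\ge\frac\delta2\Big[\frac12-\sqrt{\frac{20}{\delta k}}\Big]\ge\frac\delta8\ge\frac{40}k.
\end{aligned}$$
Hence $\operatorname{share}(\ell,D)=(k/\lambda)\,\mathbb E\hat V(T,I)\ge39/\lambda$. The four events do not depend on $D$, so $\ell$ is output with probability at least $6/10$.

*Counting.* The decoder uses at most $nL^{k+5}$ fixed prompts and at most $k$ logits. Lemma B.2 gives $\log\Phi\le7nHk^2\log L$. With $s=\frac12\log L$, (4) becomes
$$p(\delta)\le\frac{28Hk^2}{L}+\frac{8k^3}{\sqrt L}.\tag{9}$$

**Step 5: Integration.** Substituting (7) into (3), and using $(2+2e)\eta\le\varepsilon$, gives
$$\operatorname{Acc}(H)\le\varepsilon+O\Big(\frac HL\log L\,\log^3\frac2\varepsilon\Big).$$
Substituting (9) gives
$$\operatorname{Acc}(H)\le2\eta+O\Big(\frac{H}{\varepsilon L}\Big)+O\Big(\frac1{\varepsilon^2\sqrt L}\Big).$$
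If $\varepsilon\ge C_1L^{-1/6}$ for a large constant $C_1$, the last term is at most $\eta$, and both bounds in (b) follow. Otherwise $\log L\le6\log(C_1/\varepsilon)$, so $\log L\,\log^3(2/\varepsilon)=O(1/\varepsilon)$ and the first estimate alone proves (b). ∎

#### B.2.1 Helper Lemmas

**Lemma B.1.** *Condition (2) fails with probability at most $(LU)^{2t_0}/n$.*

*Proof.* The characters of $\mathbb Z_U^L$ with at most $t_0$ nontrivial coordinates form an orthonormal basis for the functions of degree at most $t_0$. Their number is $\Delta\le(LU)^{t_0}$, and each has modulus one. Their Gram matrix $A$ under $\mu$ therefore satisfies $\mathbb E\|A-\mathrm{Id}\|_F^2\le\Delta^2/n$. Condition (2) holds whenever $\|A-\mathrm{Id}\|_F\le1$, so Markov's inequality finishes the proof. ∎

**Lemma B.2.** *Fix at most $\rho$ values and at most $nZ$ prompts $X(b,i,q)$, where $Z\rho\ge6H$. As $f$ ranges over $H$-head models, the comparisons among these logits on these prompts have at most $(4Z\rho)^{6nH\rho}$ joint outcomes.*

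*Proof.* Split each sum in (1) into the contribution of the block together with all separators, the contribution of the query, and the contributions of the individual demonstrated values.

For each head, introduce one denominator variable and $\rho$ numerator variables for each block, each query, and each of the $NU$ position–value pairs. This makes at most $H(\rho+1)(2n+NU)\le6nH\rho$ variables.

Every numerator and denominator is linear in these variables, and the denominators are positive. After clearing denominators, each of the at most $nZ\rho^2$ comparisons is the sign of a polynomial of degree at most $H$. Apply Warren's bound with $P=6nH\rho$ and $m=nZ\rho^2$. ∎

**Lemma B.3.** *Let $\pi_1,\dots,\pi_n$ be independent uniform permutations of $[L]$. Fix a family of at most $\Phi$ systems of lists $(D_{b,i})$, each list of size at most $\lambda$. For every $s>0$,*
$$\mathbb E\max_{(D_{b,i})}\#\{(b,i):\pi_b(i)\in D_{b,i}\}\le\frac{\log\Phi+n\lambda e^s}{s}.$$

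*Proof.* For one system and one block, let $Y$ count the $i$ with $\pi_b(i)\in D_{b,i}$. Then
$$\mathbb E\binom Ya\le\binom La\lambda^a\frac{(L-a)!}{L!}=\frac{\lambda^a}{a!}.$$
Hence $\mathbb Ee^{sY}=\sum_a(e^s-1)^a\,\mathbb E\binom Ya\le\exp(\lambda e^s)$. Multiply over blocks, sum over systems, and apply Jensen's inequality. ∎

### B.3 The Paired Table

**Proof of Theorem 2.** No row repeats a value, so the construction in Proposition 2(a) with $\kappa=1$ gives perfect factual recall.

**Construction.** Let the last demonstration be $(x,u_{g'}^\sigma)$ and let the query be $y$. The target is $u_{g'}^{\sigma x_{g'}y_{g'}}$.

For each $g$, use four heads indexed by $c\in\{1,2,3,4\}$. They give weights $2+x_g$, $2+\sigma$, $2+y_g$ and $c$ to the demonstration subject, its value, the query and the final separator, respectively. Only the separator has a nonzero output.

The four functions $1/(c+6+\xi)$ span all functions of $\xi=x_g+y_g+\sigma\in\{\pm1,\pm3\}$, and $\xi$ determines $\sigma x_gy_g$. So these heads can write $\pm\sigma x_gy_g$ to the logits of $u_g^\pm$. One more head attends to the demonstrated value and adds $3$ to both logits $u_{g'}^\pm$. This gives perfect accuracy with $4G+1=2L+1$ heads.

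**Lower bound.** Consider a perfect model. We may assume $3H\le G$. Take the prompt with $N$ copies of the demonstration $(x,u_g^+)$ and query $y$. By (1), the logit of $u_g^+$ minus that of $u_g^-$ has the form
$$\sum_{h=1}^H\frac{p_h^g(x)+r_h^g(y)}{d_h^g(x,y)},\qquad d_h^g(x,y)=\alpha_h(x)+\beta_h^g+\gamma_h(y)>0.$$
Its sign must be $x_gy_g$.

Given a $G\times G$ sign matrix with rows $y^1,\dots,y^G$, call column $g$ *easy* if there are a subject $x$ and $c\in\mathbb R^H$ with
$$y_g^j\sum_h\frac{c_h}{d_h^g(x,y^j)}>0\qquad\text{for all }j.$$
Fix a set of $\lceil G/2\rceil$ columns. If they are all easy, their entries are the signs of at most $G^2$ fixed polynomials of degree at most $H$. The variables are the $\gamma_h(y^j)$ and, for each of these columns, the $c_h$ and $\alpha_h(x)+\beta_h^g$. There are at most $3GH$ of them.

By Warren's bound, at most $2^G(8G)^{3GH}2^{G^2/2}$ matrices have $G/2$ or more easy columns. If this number is at least $2^{G^2}$, then $H=\Omega(G/\log G)$ and we are done. Otherwise, fix a matrix in which at least $G/2$ columns are not easy.

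For such a column $g$, we claim that $x_g=+1$ if and only if the system
$$y_g^j\sum_h\frac{p_h+r_h^g(y^j)}{d_h^g(x,y^j)}>0,\qquad j=1,\dots,G,\tag{10}$$
has a solution $p\in\mathbb R^H$. If $x_g=+1$, then $p=p^g(x)$ is a solution. If $x_g=-1$ and $p$ were a solution, then $c=p-p^g(x)$ would make $g$ easy.

Clear denominators and homogenize (10). It becomes $A_gw>0$, where $A_g$ is a $(G+1)\times(H+1)$ matrix. The entries of $A_g$ are fixed polynomials of degree at most $H$ in $\alpha(x)\in\mathbb R^H$.

By Gordan's theorem, this system is infeasible exactly when the rows of $A_g$ have a nonzero nonnegative linear dependence. Such a dependence can be chosen on a minimal dependent set of rows. By Cramer's rule, the signs of the minors of $A_g$ determine these sets and the signs of their coefficients. The signs of the minors therefore determine $x_g$.

Over all $g$, there are at most $(4G)^{H+2}$ minors, each of degree at most $H(H+1)$ in $H$ variables. Their signs determine at least $G/2$ bits of $x$, and $x$ ranges over all of $\{\pm1\}^G$. Warren's bound gives
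$$2^{G/2}\le\big(8e(H+1)(4G)^{H+2}\big)^H=\exp\big(O(H^2\log L)\big).$$
Hence $H=\Omega(\sqrt{L/\log L})$. ∎
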